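\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\Leb}{\mathscr L}
\newcommand{\Sob}{\mathscr W}

\begin{document}

\title{Averaging and folding: a short proof of the no-gap theorem\\ for elastic energies convex in the Cauchy-Green tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nonlinear elasticity, the least stored energy of a body is bounded from below by the value of a linear program on occupation measures. Henrion, Korda, Kru\v z\'{\i}k and Sehnalov\'a proved that this bound is exact for frame indifferent energies that are convex in the Cauchy-Green strain tensor. Their argument rests on the relaxation theorem of the vectorial calculus of variations and on the Le Dret-Raoult formula for the quasiconvex envelope. We give a short self-contained proof, under the same assumptions, that uses neither result and no form of quasiconvexity. Averaging a feasible measure produces a deformation and a tensor field dominating its strain. An explicit sawtooth perturbation then folds the deformation until its strain is close to that field. The Le Dret-Raoult formula for these energies comes out as a by-product.
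\end{abstract}

\section{Introduction}

\subsection{Stored energy minimization}

Consider an elastic body occupying a bounded Lipschitz domain $\Omega\subset\R^n$, with stored energy density $W:\R^{n\times n}\to[0,+\infty)$ and Dirichlet data $y_\partial\in\Sob^{1,\infty}(\Omega;\R^n)$. Its least energy is
\begin{equation}\label{eq:cov}
\begin{aligned}
J\ :=\ \inf_y\ &\int_\Omega W(\nabla y(x))\,dx\\
\text{s.t. }&y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^n).
\end{aligned}
\end{equation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\Sbb^n_+$ for the cone of symmetric positive semidefinite matrices, and $C\preceq C'$ when $C'-C\in\Sbb^n_+$.

\begin{assumption}[Growth]\label{ass:growth}
The density $W$ is continuous, and for some $p>1$, $c_0\ge0$ and $c_1,c_2>0$,
\[
c_1|F|^p-c_0\le W(F)\le c_2(1+|F|^p)\qquad\forall F\in\R^{n\times n}.
\]
\end{assumption}

\subsection{A model problem with folds}\label{sec:model}

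For $s\in[0,1]$, let $h_s$ be the $1$-periodic sawtooth function given by
\[
h_s(t):=\min\{(1-s)t,\ (1+s)(1-t)\},\qquad 0\le t\le1.
\]
It is bounded and Lipschitz on $\R$, and away from its isolated kinks
\begin{equation}\label{eq:saw}
s+h_s'(t)\in\{-1,1\}.
\end{equation}
Take the model problem of \cite[Sec.~1.2]{HKKS}, in which $n=2$, $W(F)=|F^TF-I_2|^2$ and $y_\partial(x)=sx$ with $0<s<1$. The deformations
\[
y_k(x):=sx+\min\{1/k,\dist(x,\partial\Omega)\}\begin{pmatrix}h_s(kx_1)\\h_s(kx_2)\end{pmatrix}
\]
are admissible and have uniformly bounded gradients. Outside a boundary layer of width $1/k$ we have $\nabla y_k=\diag(\pm1,\pm1)$, which costs no energy. Hence $J=0$. We will see that, up to linear changes of variables, this is the only microstructure needed in general.

\subsection{Convexity in the strain tensor}

The remaining hypotheses of \cite{HKKS} are the following.

\begin{assumption}[Frame indifference]\label{ass:frame}
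$W(RF)=W(F)$ whenever $R\in O(n)$ and $F\in\R^{n\times n}$.
\end{assumption}

By polar decomposition, $W(F)=\widetilde W(F^TF)$, where $\widetilde W(C):=W(C^{1/2})$ is continuous on $\Sbb^n_+$. The matrix $F^TF$ is the Cauchy-Green strain tensor.

\begin{assumption}[Strain convexity]\label{ass:convex}
The reduced density $\widetilde W$ is convex on $\Sbb^n_+$.
\end{assumption}

We record two immediate consequences. First, $p\ge2$. Otherwise the convex function $t\mapsto\widetilde W(tI_n)$ would be $o(t)$ at infinity, hence nonincreasing, contrary to the lower growth bound. Second,
\begin{equation}\label{eq:cont}
C_m\to C\ \text{ in }\Leb^{p/2}(\Omega;\Sbb^n_+)
\quad\Longrightarrow\quad
\int_\Omega\widetilde W(C_m)\,dx\to\int_\Omega\widetilde W(C)\,dx.
\end{equation}
Indeed, any subsequence of $(C_m)$ has a further subsequence that converges a.e.\ with a majorant in $\Leb^{p/2}$, and dominated convergence applies because $0\le\widetilde W(C)\le c_2(1+(\tr C)^{p/2})$.

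\subsection{Contribution}

Occupation measures relax \eqref{eq:cov} to a linear program (LP), which can be approximated by the Lasserre hierarchy \cite{KHL}. The value of this LP equals $J$ for convex problems \cite{FT,HKKR}, but it can be smaller for non-convex vectorial ones \cite{FT}. The main theorem of Henrion, Korda, Kru\v z\'{\i}k and Sehnalov\'a \cite[Thm.~3]{HKKS} states that there is no gap under Assumptions~\ref{ass:growth}--\ref{ass:convex}.

Their proof, the only one known to us, passes through the quasiconvex envelope $W_{\mathrm{quasi}}$ and combines three results. The relaxation theorem \cite[Thm.~9.1]{Dacorogna} shows that replacing $W$ by $W_{\mathrm{quasi}}$ does not change $J$. The theorem of Le Dret and Raoult \cite{LDR}, which extends Pipkin's work on membranes \cite{Pipkin}, shows that $W_{\mathrm{quasi}}$ is the convex function
\begin{equation}\label{eq:proj}
W_{\mathrm{proj}}(F):=\inf\{\widetilde W(C):C\succeq F^TF\}.
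\end{equation}
The convex no-gap theorem \cite[Thm.~3.1]{HKKR} then applies. The non-convex part of the work lies in the first two results, which \cite{HKKS} quotes.

We prove the same statement, Theorem~\ref{thm:main} below, from basic facts on measures and Sobolev spaces. There are two ideas.
\begin{enumerate}
\item \emph{Averaging.} We average the strain against a feasible measure, along with the deformation and its gradient. This gives $\bar y$ and $\bar C$ with $\nabla\bar y^T\nabla\bar y\preceq\bar C$. Jensen's inequality applies to $\widetilde W$ itself, so no envelope is needed.
\item \emph{Folding.} Every field $\bar C\succeq\nabla\bar y^T\nabla\bar y$ is a \emph{strong} limit of strains of deformations with the boundary values of $\bar y$ (Lemma~\ref{lem:fold}). The energy therefore converges by continuity alone. One singular value decomposition yields all $n$ families of folds at once and at the same scale. No iterated lamination, cell problem or piecewise affine approximation of $\bar y$ is required.
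\end{enumerate}
Thus Lemma~\ref{lem:fold}, which does not involve $W$, replaces both the relaxation theorem and the Le Dret-Raoult theorem.

The contribution is this shortcut, and its ingredients have well-known sources. The identification of the barycenter $\bar y$ comes from \cite{HKKR}. The constraint $C\succeq F^TF$ is Pipkin's; see also \cite[Sec.~6.1]{Bleyer}. The mean strain over the whole body is used for linear boundary data in \cite[Thm.~4]{HKKS}. Sawtooth perturbations with a cutoff are standard in relaxation theory \cite{Dacorogna}, and the pattern of Section~\ref{sec:model} is a basic origami map in the sense of \cite{DMP}. Lemma~\ref{lem:fold} is an easy Sobolev counterpart of the approximation of short maps by folded isometries \cite[Sec.~2.4.11]{Gromov}, \cite{KSS}. The closest construction we know is \cite[Prop.~5.2]{KSS}, which folds a strictly short affine map in one direction.

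\subsection{Outline}

Section~\ref{sec:fold} contains the folding lemma, and Section~\ref{sec:occ} completes the proof of the no-gap theorem. Section~\ref{sec:exact} is a supplement which recovers the results of \cite{HKKS} on linear boundary data. Section~\ref{sec:concl} discusses the limits of the method.

\section{Folding}\label{sec:fold}

\begin{lemma}[Folding]\label{lem:fold}
Let $2\le p<\infty$, and let $u\in\Sob^{1,p}(\Omega;\R^n)$ and $C\in\Leb^{p/2}(\Omega;\Sbb^n_+)$ satisfy $\nabla u^T\nabla u\preceq C$ a.e. Then there are $y_m\in u+\Sob^{1,p}_0(\Omega;\R^n)$ such that
\[
\nabla y_m^T\nabla y_m\to C\quad\text{in }\Leb^{p/2}(\Omega).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: constant matrices.} Fix a bounded open set $Q$ and matrices $F$, $C$ with $F^TF\preceq C$. Since $|F\xi|\le|C^{1/2}\xi|$ for all $\xi\in\R^n$, the rule $C^{1/2}\xi\mapsto F\xi$ defines a linear map of operator norm at most one on the range of $C^{1/2}$. Extending it by zero on the orthogonal complement gives Douglas' factorization $F=KC^{1/2}$ \cite{Douglas}. Take a singular value decomposition $K=U\diag(s_1,\dots,s_n)V$, with $U,V\in O(n)$ and $s_i\in[0,1]$, and put $B:=VC^{1/2}$. Then
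\[
F=U\diag(s_1,\dots,s_n)B,\qquad C=B^TB.
\]
With $h(t):=(h_{s_1}(t_1),\dots,h_{s_n}(t_n))$ for $t\in\R^n$, define
\begin{equation}\label{eq:fold}
v_k(x):=\min\{1/k,\dist(x,\R^n\setminus Q)\}\;U\,h(kBx).
\end{equation}
This map vanishes outside $Q$. Its Lipschitz constant is bounded independently of $k$, because the scalar factor is $1$-Lipschitz and at most $1/k$, while the vector factor is bounded and $O(k)$-Lipschitz. By \eqref{eq:saw}, almost everywhere on the open set $\{\dist(\cdot,\R^n\setminus Q)>1/k\}$,
\[
F+\nabla v_k=U\diag(\pm1,\dots,\pm1)B,
\qquad\text{hence}\qquad
(F+\nabla v_k)^T(F+\nabla v_k)=C.
\]
(If the $i$-th row of $B$ is zero, the $i$-th component of $h(kBx)$ is constant and either sign will do.) These open sets increase to $Q$, so bounded convergence gives
\begin{equation}\label{eq:cell}
(F+\nabla v_k)^T(F+\nabla v_k)\to C\quad\text{in }\Leb^{p/2}(Q).
\end{equation}

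\emph{Step 2: matrix fields.} Let now $u$ and $C$ be as in the statement. Intersecting $\Omega$ with the open cubes of a grid of side $1/m$ divides it, up to a null set, into finitely many nonempty open cells $Q$. Let $F_m$ and $C_m$ be equal on each cell to the mean values of $\nabla u$ and $C$ there. Then
\[
F_m\to\nabla u\ \text{ in }\Leb^p(\Omega),\qquad C_m\to C\ \text{ in }\Leb^{p/2}(\Omega),
\]
since cell averaging does not increase these norms and converges to the identity on the dense set of uniformly continuous functions. Moreover $F_m^TF_m\preceq C_m$, since on each cell
\[
|F_m\xi|^2\le\frac1{|Q|}\int_Q|\nabla u\,\xi|^2\,dx\le\xi^TC_m\xi\qquad\forall\xi\in\R^n.
\]
Apply Step 1 to $(F_m,C_m)$ on each cell, and let $w_m$ be the sum of the maps \eqref{eq:fold}. It is Lipschitz and vanishes outside $\Omega$, so $y_m:=u+w_m$ lies in $u+\Sob^{1,p}_0(\Omega;\R^n)$. By \eqref{eq:cell} we may choose $k=k(m)$ so large that $G_m:=F_m+\nabla w_m$ satisfies $\|G_m^TG_m-C_m\|_{\Leb^{p/2}}\le1/m$. Then $G_m^TG_m\to C$ in $\Leb^{p/2}$, and $(G_m)$ is bounded in $\Leb^p$ because $|G_m|^2=\tr(G_m^TG_m)$. Finally $\nabla y_m=G_m+E_m$ with $E_m:=\nabla u-F_m\to0$ in $\Leb^p$, and H\"older's inequality yields
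\[
\|\nabla y_m^T\nabla y_m-G_m^TG_m\|_{\Leb^{p/2}}
\le\bigl(2\|G_m\|_{\Leb^p}+\|E_m\|_{\Leb^p}\bigr)\|E_m\|_{\Leb^p}\to0.\qedhere
\]
\end{proof}

\section{Occupation measures}\label{sec:occ}

We recall the LP of \cite[Sec.~2]{HKKS}. Let $\Phi$ be the set of smooth fields $\phi:\overline\Omega\times\R^n\to\R^n$ for which $|\partial_x\phi|/(1+|y|^p)$ and $|\partial_y\phi|/(1+|y|^{p-1})$ are bounded. With $\mathbf n$ the outer unit normal and $\sigma$ the surface measure of $\partial\Omega$, put
\[
\mathcal D\phi(x,y,Z):=\sum_{i}\partial_{x_i}\phi_i(x,y)+\sum_{i,j}\partial_{y_j}\phi_i(x,y)Z_{ji},
\qquad
b(\phi):=\int_{\partial\Omega}\phi(x,y_\partial(x))\cdot\mathbf n\,d\sigma.
\]
The unknown is a nonnegative Borel measure $\mu$ on $\Omega\times\R^n\times\R^{n\times n}$, and the LP is
\begin{equation}\label{eq:lp}
\begin{aligned}
J_{\mathrm{lin}}\ :=\ \inf_\mu\ &\int W(Z)\,d\mu(x,y,Z)\\
\text{s.t. }&\int\mathcal D\phi\,d\mu=b(\phi)\qquad\forall\phi\in\Phi.
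\end{aligned}
\end{equation}
Each constraint includes the requirement that its integral exists.

\begin{theorem}[No relaxation gap {\cite[Thm.~3]{HKKS}}]\label{thm:main}
If Assumptions~\ref{ass:growth}, \ref{ass:frame} and~\ref{ass:convex} hold, then $J_{\mathrm{lin}}=J$.
\end{theorem}

\begin{proof}
We begin with $J_{\mathrm{lin}}\le J$. By density and \eqref{eq:cont}, the infimum in \eqref{eq:cov} may be taken over $y\in y_\partial+\mathscr C_c^\infty(\Omega;\R^n)$. For such $y$ and any smooth $\phi$, the field $x\mapsto\phi(x,y(x))$ is Lipschitz, with divergence $\mathcal D\phi(x,y(x),\nabla y(x))$. By the divergence theorem, the occupation measure of $y$, that is, the image of Lebesgue measure under $x\mapsto(x,y(x),\nabla y(x))$, is feasible in \eqref{eq:lp}. Its cost is $\int_\Omega W(\nabla y)\,dx$, so $J_{\mathrm{lin}}\le J$.

For the converse, let $\mu$ be feasible with $\int W\,d\mu<\infty$.

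\emph{Step 1: averaging.} Let $\psi\in\mathscr C^\infty(\R^n)$. The test field $\psi(x)e_1$ gives $\int\partial_1\psi\,d\mu=\int_\Omega\partial_1\psi\,dx$. Every smooth function is of the form $\partial_1\psi$, so the $x$-marginal of $\mu$ is Lebesgue measure on $\Omega$. The lower growth bound now gives $Z\in\Leb^p(\mu)$. The test field $\psi(x)y_je_i$ gives
\begin{equation}\label{eq:affine}
\int\bigl(y_j\,\partial_i\psi+Z_{ji}\,\psi\bigr)\,d\mu=\int_{\partial\Omega}\psi\,y_{\partial,j}\,\mathbf n_i\,d\sigma,
\end{equation}
and the choice $\psi(x)=x_i$ shows that $y\in\Leb^1(\mu)$. Disintegrate $d\mu=d\nu_x(y,Z)\,dx$ with probability measures $\nu_x$, and set
\[
\bar y(x):=\int y\,d\nu_x,\qquad
\bar Z(x):=\int Z\,d\nu_x,\qquad
\bar C(x):=\int Z^TZ\,d\nu_x.
\]
As $p\ge2$, Jensen's inequality places these fields in $\Leb^1$, $\Leb^p$ and $\Leb^{p/2}$ respectively.

The left side of \eqref{eq:affine} equals $\int_\Omega(\bar y_j\,\partial_i\psi+\bar Z_{ji}\,\psi)\,dx$. Taking $\psi\in\mathscr C^\infty_c(\Omega)$ shows that $\nabla\bar y=\bar Z\in\Leb^p$, so $\bar y\in\Sob^{1,p}$ by the Sobolev embeddings on the Lipschitz domain $\Omega$. For general $\psi$, Green's formula then turns \eqref{eq:affine} into $\int_{\partial\Omega}\psi\,(\bar y_j-y_{\partial,j})\,\mathbf n_i\,d\sigma=0$ for all $i,j$. Hence $\bar y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^n)$.

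\emph{Step 2: folding.} For a.e.\ $x$,
\[
\bar C-\nabla\bar y^T\nabla\bar y=\int(Z-\bar Z)^T(Z-\bar Z)\,d\nu_x\succeq0.
\]
Lemma~\ref{lem:fold} therefore provides deformations $y_m$, admissible in \eqref{eq:cov}, whose strains converge to $\bar C$ in $\Leb^{p/2}$. By \eqref{eq:cont}, and by Jensen's inequality for the continuous convex function $\widetilde W$ on the closed convex set $\Sbb^n_+$,
\[
J\le\lim_{m\to\infty}\int_\Omega W(\nabla y_m)\,dx
=\int_\Omega\widetilde W(\bar C)\,dx
\le\int_\Omega\int\widetilde W(Z^TZ)\,d\nu_x\,dx
=\int W\,d\mu.
\]
Taking the infimum over $\mu$ gives $J\le J_{\mathrm{lin}}$.
\end{proof}

\begin{remark}[Variants of the LP]
The first inequality uses only measures with bounded support, and the second only test fields affine in $y$. The theorem is thus unchanged if $\mu$ is required to have finite moments of order $p$, as in \cite{FT,HKKR}, or if only affine test fields are kept.
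\end{remark}

\begin{remark}[Membranes]
Lemma~\ref{lem:fold} uses $U$ only through $U^TU=I_n$. With the thin singular value decomposition, the same proof covers deformations $y:\Omega\to\R^N$, $N\ge n$, with energies invariant under $O(N)$.
\end{remark}

\section{Linear boundary data and the first Lasserre relaxation}\label{sec:exact}

We keep Assumptions~\ref{ass:growth}--\ref{ass:convex} and take $y_\partial(x)=Ax$. Then
\begin{equation}\label{eq:ldr}
J=|\Omega|\,W_{\mathrm{proj}}(A).
\end{equation}
Indeed, Lemma~\ref{lem:fold} with $u(x)=Ax$ and a constant $C\succeq A^TA$, followed by \eqref{eq:cont}, gives $J\le|\Omega|\widetilde W(C)$. Conversely, the gradient of an admissible $y$ has mean $A$, so its strain has a mean $C\succeq A^TA$, and $\int_\Omega W(\nabla y)\,dx\ge|\Omega|\widetilde W(C)$ by Jensen's inequality. Since $J/|\Omega|$ is the definition of $W_{\mathrm{quasi}}(A)$ in \cite{HKKS}, identity \eqref{eq:ldr} is the Le Dret-Raoult formula for densities satisfying Assumption~\ref{ass:growth}.

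Suppose further that $\widetilde W$ is a polynomial of degree $d$, and that $\overline\Omega=\{x:g_j(x)\ge0\ \forall j\}$ for finitely many polynomials $g_j$, including $g_0=1$. Let $r$ be an integer with $r\ge d$ and $2r\ge\deg g_j$ for all $j$. The Lasserre relaxation of order $r$ minimizes $\ell(W)$ over linear functionals $\ell$ on the polynomials in $(x,y,Z)$ of degree at most $2r$, subject to
\[
\ell(g_jq^2)\ge0,\qquad\ell(\mathcal D\phi)=b(\phi)
\]
for all polynomials $q$ with $\deg(g_jq^2)\le2r$ and all polynomial fields $\phi$ of degree at most $2r$. Denote its value by $J^r_{\mathrm{mom}}$.

\begin{theorem}[Exactness of the first relaxation {\cite[Thm.~4]{HKKS}}]
In this setting, let $\widetilde W$ be SOS convex, meaning that its Hessian is $M^TM$ for a polynomial matrix $M$. Then $J^r_{\mathrm{mom}}=J=|\Omega|\,W_{\mathrm{proj}}(A)$ for every such $r$, and in particular for the smallest.
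\end{theorem}

\begin{proof}
We follow \cite{HKKS}, with \eqref{eq:ldr} in place of the appeal to \cite{LDR}. Occupation measures of Lipschitz admissible deformations give feasible functionals, so $J^r_{\mathrm{mom}}\le J$ as in Theorem~\ref{thm:main}.

Conversely, let $\ell$ be feasible and put $L:=\ell/|\Omega|$. The test fields $x_1e_1$ and $y_je_i$ give $L(1)=1$ and $L(Z)=A$. Thus $C:=L(Z^TZ)$ satisfies $\xi^T(C-A^TA)\xi=L(|(Z-A)\xi|^2)\ge0$ for all $\xi$. It remains to check Lasserre's version of Jensen's inequality \cite[Thm.~2.6]{Lasserre}. Regard $H:=Z^TZ-C$ as the vector of its independent entries. By Taylor's formula,
\[
W(Z)=\widetilde W(C)+\nabla\widetilde W(C)\cdot H+\int_0^1(1-t)\,|M(C+tH)H|^2\,dt.
\]
The nonzero entries of $M$ have degree at most $(d-2)/2$, so those of $M(C+tH)H$ have degree at most $d\le r$ in $Z$. Hence $L$ is nonnegative on the integrand. As $L(H)=0$, we obtain $L(W)\ge\widetilde W(C)\ge W_{\mathrm{proj}}(A)$, and \eqref{eq:ldr} gives $\ell(W)\ge J$.
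\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

For energies convex in the strain, the absence of a relaxation gap has a simple explanation. The mean strain of a feasible measure exceeds the strain of its barycenter by a covariance matrix, and any positive semidefinite excess can be produced by folds.

The folds \eqref{eq:fold} change orientation across their creases. The argument therefore depends on Assumption~\ref{ass:frame} being stated for $O(n)$, as it is in \cite{HKKS}. Energies invariant only under $SO(n)$, or subject to $\det\nabla y>0$, are beyond its reach, and so is the question on polyconvex energies raised in \cite[Sec.~7]{HKKS}.

\end{document}
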